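# Tail Thresholds for Hidden Random Effects in Hierarchical Polynomial Quantile Models

Claude

*Autonomous unpublished manuscript*

**Abstract** Quantile curves of hierarchical data are often read as the paths of individual units. We ask when the curves force this reading. The level-1 curve is a random polynomial of degree at most $k$ with an arbitrary law. The quantile curves have the form $\mu(x)+\sigma(x)e(\tau)$, where $\mu$ and $\sigma$ are polynomials of degree at most $k$ and $\sigma>0$ on a compact interval. Suppose that $\sigma$ has only real roots and that their largest multiplicity $r$ is at least 2, with infinity counted $k-\deg\sigma$ times. Let $L\ge1$ be nondecreasing. We prove that a tail bound $O(L(y)/y^2)$ on the standardized response forces the unit curves to have the form $\mu+\sigma V$, with $V$ scalar, if and only if
$$\int_1^\infty\frac{dy}{y\,L(y)^{r-1}}=\infty.$$
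For parallel quantile curves and $k\ge2$, the critical tail is therefore $y^{-2}(\log y)^{1/(k-1)}$. The positive result needs only $2k+1$ covariate values, while the counterexamples hold on the whole interval. If all roots are real and simple, a power tail bound with some exponent below 2 suffices. If $\sigma$ has a non-real root, even boundedness does not suffice.

**Keywords** hierarchical models, quantile regression, random coefficients, heavy tails

**MR(2000) Subject Classification** 62G08, 62E10, 60E07

## 1 Introduction

Repeated measurements nested within units give rise to two families of curves. Each unit has its own growth curve, and the population has a quantile curve for each level $\tau$. Reference growth charts display the second family [1], but it is tempting to interpret them through the first. Parallel quantile curves, for instance, suggest that units differ only in their intercepts.

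For straight lines this interpretation is well studied. A linear quantile regression [2] has a random-coefficient representation driven by a single rank variable [3]. Under integrability, additivity of quantiles at all levels forces comonotonicity ([4–5]), so the lines cannot cross. Mohammed [6] and Chen, Lin and Wang [7] replace integrability by one-sided conditions. Some condition is needed, because convex combinations of distinct Cauchy variables can all have the same law ([8–9]).

Tian, Tang and Chan [10] combined quantile regression with a nonlinear level-1 model. Their Lemma 1 splits a conditional quantile into a fixed part and the quantile of a combined random term, which their iteration updates by one constant. Their examples include quadratic growth, trigonometric curves and Cauchy random effects. This combination raises a question that we have not found in the literature. If the level-1 curve is nonlinear, how heavy must the tails be before random effects can be hidden from every quantile curve?

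The linear theory does not answer this question. It uses covariate vectors that are positive combinations of other covariate vectors, and the vectors $(1,x,\dots,x^k)$ satisfy no such relation when $k\ge2$. They also lie on an algebraic curve, which is too thin a support for the identification arguments of [11–12].

We answer the question for polynomial growth with location–scale quantiles whose scale has only real roots, at least one of them repeated. This includes parallel quantile curves in every degree $k\ge2$. The boundary is given by an integral test, and it lies slightly beyond infinite variance. The test changes with the degree: there is a response distribution that rules out hidden quadratic effects but permits hidden cubic ones.

Section 2 describes the models. Section 3 states the results, Section 4 applies them to examples, and Section 5 concludes. The proofs are in the Appendix.

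## 2 The Models and the Question

Fix $k\ge1$, a nondegenerate compact interval $J$, and polynomials $\mu,\sigma$ of degree at most $k$ with $\sigma>0$ on $J$. For observation $j$ in unit $i$, the level-1 model is
$$Y_{ij}=m_i(X_{ij})+\sigma(X_{ij})\epsilon_{ij},\qquad m_i(x)=(1,x,\dots,x^k)\beta_i,\tag{2.1}$$
with $X_{ij}\in J$. The level-2 model is
$$\beta_i=W_i\gamma+U_i.\tag{2.2}$$
We condition on $W_i$ throughout and drop the subscripts. The pair $(U,\epsilon)$ is independent of $X$, and its law is otherwise arbitrary. In particular, $m$ may be any random polynomial of degree at most $k$.

Let $q_\tau(x)$ be the $\tau$-th quantile of $m(x)+\sigma(x)\epsilon$. We consider the specification
$$q_\tau(x)=\mu(x)+\sigma(x)e(\tau)\qquad\text{for all }0<\tau<1,\tag{2.3}$$
where $e$ is the quantile function of a distribution $G$. The choice $\sigma=1$ gives parallel quantile curves.

We say that the model *tracks* if $m=\mu+\sigma V$ almost surely for some scalar random variable $V$. Units then keep their ranks as $x$ varies. A tracking model satisfies (2.3), with $G$ the law of $V+\epsilon$. Our question is when the converse holds.

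**Lemma 1** *Let $\xi(x)=\{m(x)-\mu(x)\}/\sigma(x)+\epsilon$. Then* (2.3) *holds at $x$ if and only if $\xi(x)\sim G$. The model tracks if and only if $\xi$ is almost surely a constant function.*

We regard $\infty$ as a real root of $\sigma$ of multiplicity $k-\deg\sigma$ whenever this number is positive. Let $r$ be the largest multiplicity of a root.

**Example I** *Polynomial growth.* If $\sigma=1$, the only root is $\infty$ and $r=k$. Tracking means that only the intercept is random. The quadratic vocabulary model discussed in [10] has $k=2$.

**Example II** *Periodic curves.* Let $N_1,N_2$ be independent standard normal variables. The curve $N_1\sin2\pi x+N_2\cos2\pi x$ has constant quantiles. Under the substitution $t=\tan\pi x$ it becomes a quadratic divided by $1+t^2$. Curves of the type simulated in [10, Section 4.2] thus correspond to non-real roots.

## 3 Main Results

Let $L:[1,\infty)\to[1,\infty)$ be nondecreasing, and put
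$$I_r(L)=\int_1^\infty\frac{dy}{y\,L(y)^{r-1}}.$$
Write $\overline G(y)$ for the mass that $G$ gives to $\{z:|z|\ge y\}$. We use the following assumptions.

**Assumption 1** *Relation* (2.3) *holds at $2k+1$ distinct points $x_0,\dots,x_{2k}$ of $J$.*

**Assumption 2** *All roots of $\sigma$ are real.*

**Assumption 3** *$\overline G(y)=O(L(y)/y^2)$ as $y\to\infty$.*

**Remark** If $G$ has finite variance, Assumptions 1–2 give tracking at once. The rational function $E\xi(x)^2$ is constant at $2k+1$ points, hence everywhere, so $\xi$ cannot have a real pole. The issue is what happens when the variance is infinite.

We first introduce a substitute for the variance that is finite for every law. Under Assumption 2, put $z_s=1/(x-s)$ for a finite root $s$ and $z_\infty=x$. Partial fractions give
$$\xi(x)=\xi_0+\sum_s\sum_{j\ge1}\xi_{sj}z_s^j,$$
where $j$ is at most the multiplicity of $s$. Define
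$$A_0=\max_n|\xi(x_n)|,\qquad A_j=\Big(\sum_s\sum_{i\ge j}\xi_{si}^2\Big)^{1/2}\quad(j\ge1),\qquad R=\log A_0^2,$$
and
$$h_j(v)=E\big[A_j^2e^{v-R};\,R\ge v\big]\qquad(j\ge0).$$

In Lemmas 2–3, all constants are positive and depend only on $k,\sigma,x_0,\dots,x_{2k}$. Equivalence of norms gives $CA_0\ge A_1\ge A_2\ge\cdots$, and $A_j=0$ for $j>r$. Tracking means that $A_1=0$ almost surely. Under Assumption 1,
$$h_0(v)=e^vP(R\ge v)\le(2k+1)e^v\,\overline G(e^{v/2}).\tag{3.1}$$

**Lemma 2** *Suppose Assumptions* 1–2 *hold. Let $w\ge0$ be a $C^3$ function that is constant near $-\infty$ and zero near $+\infty$, and put $\widetilde w=|w'|+|w''|+|w'''|$. Then, for $1\le j\le r$,*
$$\int wh_j\le C\int\Big\{w\sum_{i=1}^j(h_{j-i}h_{j+i})^{1/2}+\widetilde w\,(h_0h_{2j})^{1/2}+\widetilde w\,h_1\Big\}.$$

If the model does not track, let $r'$ be the largest $j$ with $P(A_j>0)>0$, so that $1\le r'\le r$. The function
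$$H(u)=\int_{-\infty}^uh_{r'}(v)\,dv=E\big[A_{r'}^2\min(1,e^{u-R})\big]$$
is then positive, finite and nondecreasing. The next lemma says how fast it must grow.

**Lemma 3** *Suppose Assumptions* 1–2 *hold and the model does not track. Let $l\ge1$ and $B>0$, suppose $h_0\le B$ on $[u,u+l]$, and put $\theta=H(u)/B$. Then:*

(a) *$\theta\le C_1$.*

(b) *If $r=1$, or if $r\ge2$ and $l\theta^{r-3/2}\ge C_2$, then*
$$H(u+l)\ge(1+c_1l\theta^{r-1})H(u).$$

The following construction shows that this rate cannot be improved.

**Lemma 4** *Let $r\ge2$ be an integer with $I_r(L)<\infty$. There is an almost surely nonconstant random polynomial $Z$ of degree at most $r$ such that $Z(t)$ has the same law for all $t\in[-1,1]$ and*
$$P(|Z(0)|\ge y)=O(L(y)/y^2).$$

Our first two theorems together give the exact threshold.

**Theorem 1** *Under Assumptions* 1–3, *if $r\ge2$ and $I_r(L)=\infty$, then the model tracks.*

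**Theorem 2** *Suppose Assumption* 2 *holds, $r\ge2$ and $I_r(L)<\infty$.*

(a) *There is a model satisfying Assumption* 3, *and satisfying* (2.3) *at every $x\in J$, in which $(m-\mu)/\sigma$ is almost surely nonconstant. The error $\epsilon$ may be taken independent of $m$, with any prescribed law of finite variance.*

(b) *Let $G$ be any distribution whose density is bounded below by a positive multiple of $L(|y|\vee1)(1+|y|)^{-3}$. There is a model with $\epsilon=0$ that satisfies* (2.3) *on $J$ with exactly this $G$ and does not track.*

The exponent has a simple informal explanation. The polynomial $1-\theta t^2+\theta^rt^{2r}$ is nonnegative, so it is the variance function of a Gaussian polynomial of degree at most $r$. It cancels the variance $\theta t^2$ of a random slope, leaving a residue of order $\theta^r$. This residue must in turn be cancelled by rarer and larger effects. On a logarithmic scale the balance reads $H'\asymp H^r/L^{r-1}$, and a positive solution can avoid blow-up exactly when $I_r(L)<\infty$.

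The last theorem treats the other scale functions and shows that $2k+1$ points are needed.

**Theorem 3** (a) *Under Assumptions* 1–2 *with $r=1$, there is $\alpha<2$, depending only on $k,\sigma,x_0,\dots,x_{2k}$, such that $\overline G(y)=O(y^{-\alpha})$ implies tracking. For Cauchy $G$, relation* (2.3) *can hold on $J$ without tracking.*

(b) *If $\sigma$ has a non-real root, then* (2.3) *can hold on $J$ without tracking, both with normal $G$ and with a compactly supported $G$.*

(c) *For every $\sigma$ and any $2k$ points of $J$, relation* (2.3) *can hold at those points with normal $G$ and without tracking.*

Three devices in the proofs have familiar sources. The algebraic step in Lemma 3 is a Hölder error bound for positive semidefinite matrices, in the spirit of Sturm [13]. The passage from a growth inequality to an integral test resembles the proofs of recurrence criteria in [14]. The absorption of a small Fourier perturbation into a positive density, used in Lemma 4, is common in convex geometry [15].

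## 4 Illustrative Examples

### 4.1 Parallel Quantile Curves

Let $\sigma=1$ and $k\ge2$, and suppose (2.3) holds on $J$. Consider a density comparable to
$$(1+|y|)^{-3}\log^\beta(e+|y|),\qquad\beta\ge0.$$
All these laws have infinite variance and finite moments of every order below 2. By Theorems 1 and 2(b), such a law forces a pure random-intercept model if and only if
$$\beta\le\frac1{k-1}.$$
Thus $\beta=1$ excludes hidden effects in a quadratic model but permits them in a cubic model.

For Student's $t_\nu$ distribution, tracking is forced if and only if $\nu\ge2$. To see this, take $L=1$ when $\nu\ge2$ and $L(y)=y^{2-\nu}$ when $\nu<2$. In particular, a finite mean, which suffices for straight lines, does not suffice for parabolas.

The same thresholds hold for polynomials of total degree at most $k$ on a nonempty bounded open subset of $\mathbb R^d$. For the positive statement, apply Theorem 1 to the countably many segments joining rational points of a ball in that set. For the counterexamples, apply Theorem 2 to one coordinate.

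### 4.2 Heteroscedastic Quadratic Growth

Let $k=2$ and $J=[0,1]$. Scale functions that look alike on $J$ can give different answers.

| $\sigma(x)$ | Roots | When (2.3) on $J$ forces tracking |
|---|---|---|
| $1+x$ | $-1,\ \infty$ | A tail bound $O(y^{-\alpha})$ suffices, for some $\alpha<2$ |
| $1$ | $\infty$ twice | Assumption 3 suffices exactly when $I_2(L)=\infty$ |
| $(1+x)^2$ | $-1$ twice | Assumption 3 suffices exactly when $I_2(L)=\infty$ |
| $1+x^2$ | $\pm\mathrm i$ | Even boundedness does not suffice |

## 5 Conclusion

For polynomial growth with location–scale quantiles, whether the quantile curves describe individual units depends on the roots of the scale function and on the tails of the response. When all roots are real and one is repeated, the tail bounds that force tracking are exactly those with $I_r(L)=\infty$.

These results concern the marginal laws at each covariate value, which are what a pooled quantile regression estimates. Joint observations within a unit may reveal effects that the marginals hide. We have not determined the best exponent in Theorem 3(a), and we have not treated quantile curves outside the location–scale form.

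## Appendix

**Proof of Lemma 1** The response at $x$ is $\mu(x)+\sigma(x)\xi(x)$. Quantiles commute with increasing affine maps and determine the law, which gives the first assertion. The second holds because $\epsilon$ does not depend on $x$. □

**Proof of Lemma 2** The space of functions $P/\sigma^2$ with $\deg P\le2k$ contains $1$, $\xi$ and $\xi^2$. For $f$ in this space, let $T_jf$ be the sum of the partial fraction coefficients of $z_s^{2i}$ over all roots $s$ and all $i\ge j$. Then
$$T_j1=0,\qquad|T_j\xi|\le CA_{2j}.$$

In the Laurent expansion of $\xi$ at $s$, the coefficient of $z_s^i$ is $\xi_{si}$ for $i\ge1$, and is $O(A_0)$ for $-r\le i\le0$. Squaring this expansion and using $CA_0\ge A_1\ge A_2\ge\cdots$, we obtain
$$|T_j\xi^2-A_j^2|\le C\sum_{i=1}^jA_{j-i}A_{j+i}.\tag{A1}$$
A member of the space is determined by its values at $x_0,\dots,x_{2k}$. Hence $T_jf=\sum_n\kappa_nf(x_n)$ for fixed numbers $\kappa_n$, and $\sum_n\kappa_n=0$.

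Let $\phi(y)=y^2w(\log y^2)$, with $\phi(0)=0$. This function is bounded, so Assumption 1 gives
$$E\sum_n\kappa_n\phi(\xi(x_n))=0.\tag{A2}$$
Realizations with $A_0=0$ contribute nothing. For the others, put
$$\overline w=\int_{-\infty}^Re^{v-R}w(v)\,dv,\qquad w^*=\int_{-\infty}^Re^{v-R}\widetilde w(v)\,dv,\qquad\phi_1(y)=\phi(y)-\overline wy^2.$$

Integration by parts gives $|w(R)-\overline w|\le w^*$. For $0<|y|\le A_0$ we also have
$$y^2|w(\log y^2)-w(R)|\le\int_{\log y^2}^Re^v|w'(v)|\,dv\le A_0^2w^*.$$
Thus $|\phi_1|\le2A_0^2w^*$ on $[-A_0,A_0]$. On $[R-\log4,R]$, both $|w'|$ and $|w''|$ are bounded by a constant times the integral of $\widetilde w$ over that interval, and hence by $Cw^*$. Therefore
$$|\phi_1'(y)|\le CA_0w^*,\qquad|\phi_1''(y)|\le Cw^*\qquad\text{for }A_0/2\le|y|\le A_0.$$

We claim that
$$\Big|\sum_n\kappa_n\phi_1(\xi(x_n))\Big|\le Cw^*(A_0A_{2j}+A_1^2).\tag{A3}$$
Let $\Delta=\max_n|\xi(x_n)-\xi(x_0)|$, so that $\Delta\le CA_1$. If $\Delta>A_0/4$, then (A3) follows from the bound on $|\phi_1|$. Otherwise all $\xi(x_n)$ have the same sign and have absolute values in $[A_0/2,A_0]$. Taylor expansion at $\xi(x_0)$ then shows that the sum equals $\phi_1'(\xi(x_0))T_j\xi+O(w^*\Delta^2)$. This proves (A3).

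The variables $\overline wA_0^2$ and $w^*A_0^2$ are bounded. We may therefore combine (A1)–(A3) to get
$$E[\overline wA_j^2]\le CE\Big[\overline w\sum_{i=1}^jA_{j-i}A_{j+i}+w^*A_0A_{2j}+w^*A_1^2\Big].$$
Fubini's theorem, followed by the Cauchy–Schwarz inequality at each $v$, completes the proof. □

**Proof of Lemma 3** Let $w(v)=\sin^6(\pi(v-u)/l)$ on $[u,u+l]$, and let $w=0$ elsewhere. Then $\widetilde w\le Cl^{-1}w^{1/2}$. Put
$$M_0=lB,\qquad M_j=\int wh_j\quad(j\ge1),\qquad\rho=M_1/M_0,\qquad\eta=\int\widetilde wh_1.$$
Since $h_1\le CB$ on $[u,u+l]$, the Cauchy–Schwarz inequality gives
$$\rho\le C,\qquad\eta\le Cl^{-1}M_0\rho^{1/2}.\tag{A4}$$

Apply Lemma 2 with $j=r'$ to the function $w_1(v)=\int_v^\infty w\big/\int w$. All terms containing an index above $r'$ vanish. Since $w_1=1$ on $(-\infty,u]$ and $\widetilde w_1\le Cl^{-1}(w+\widetilde w)$, we find
$$H(u)\le Cl^{-1}(M_1+\eta).\tag{A5}$$
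By (A4),
$$\theta\le C(\rho+l^{-1}\rho^{1/2})\le C(\rho+l^{-2}),\tag{A6}$$
which proves (a). If $r=1$, then $M_1+\eta\le C\{H(u+l)-H(u)\}$, and (A5) proves (b).

Now let $r\ge2$. The hypothesis of (b), together with (a), gives $l^{-2}\le C_2^{-2}C_1^{2r-4}\theta$. For all sufficiently large $C_2$, (A6) therefore yields $\rho\ge c\theta$, with $c$ independent of $C_2$.

Applying Lemma 2 to $w$, and then Cauchy–Schwarz, gives
$$M_j\le C_3\Big\{\sum_{i=1}^j(M_{j-i}M_{j+i})^{1/2}+\eta\Big\},\qquad1\le j\le r.$$
Fix $D\ge\max(1,2rC_3)$, and put
$$Q_j=D^{j^2}M_j/M_0,\qquad\lambda=\max_{1\le j\le r}Q_j^{1/j}.$$
Then $\lambda\ge\rho$, and $Q_i\le\lambda^i$ for all $i\ge0$. At an index $j$ attaining the maximum,
$$\lambda^j\le C_3\sum_{i=1}^jD^{-i^2}\lambda^j+C\eta/M_0\le\tfrac12\lambda^j+C\eta/M_0.$$
If $j\le r-1$, then (A4) gives $\rho^{r-1}\le C\rho^j\le Cl^{-1}\rho^{1/2}$. Hence $l\theta^{r-3/2}\le C$, which is impossible when $C_2$ is large.

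It follows that $j=r$. Thus $M_r\ge D^{-r^2}M_0\rho^r>0$, so $r'=r$, and
$$H(u+l)-H(u)\ge M_r\ge c_1lB\theta^r=c_1l\theta^{r-1}H(u).\qquad\square$$

**Proof of Lemma 4** We construct a symmetric Lévy measure on the space of polynomials. Fix $0<\delta\le1/8$, to be chosen in Step 4. The constants in Steps 1–4 depend only on $r$, and in particular not on $\delta$.

*Step 1 Two intensities.* Define
$$b(u)=L(1)e^{\delta u}\quad(u\le0),\qquad b(u)=\inf_{0\le v\le u}L(e^{v/2})e^{\delta(u-v)}\quad(u\ge0).$$
Then $b$ is nondecreasing, $\log b$ is $\delta$-Lipschitz, and $b(u)\le L(e^{u/2})$ for $u\ge0$. For integers $n\ge0$,
$$b(n)^{1-r}\le\sum_{j=0}^nL(e^{j/2})^{1-r}e^{-\delta(r-1)(n-j-1)}.$$
The right side is summable in $n$ because $I_r(L)<\infty$. We may therefore set
$$a(u)=\delta\Big\{(r-1)\int_u^\infty b(v)^{1-r}dv\Big\}^{-1/(r-1)},\qquad\theta(u)=\frac{a(u)}{b(u)}.$$
The integral is at least $b(u)^{1-r}/\{\delta(r-1)\}$, so $\theta^{r-1}\le\delta^r$. Differentiating $a$, we obtain
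$$\theta\le\delta,\qquad b\theta^r=\delta^{r-1}a',\qquad0\le a'\le\delta a.\tag{A7}$$

For a measure $\Pi$ on polynomials, write
$$\Psi_\Pi(t,v)=e^v\int\{1-\cos(\lambda p(t))\}\,\Pi(dp),\qquad\text{where }\lambda^2/2=e^{-v}.$$
Let $\mathcal K(z,f)=e^z\{1-\exp(-fe^{-z})\}$ and $K(z)=\mathcal K(z,1)$. If $\Pi$ is $e^{-u}$ times the law of a centered Gaussian polynomial with variance function $e^uf(t)$, then
$$\Psi_\Pi(t,v)=\mathcal K(v-u,f(t))=f(t)K(v-u-\log f(t)).\tag{A8}$$

We have $0\le K(z)\le\min(1,e^z)$, and $K^{(j)}(z)=O(e^{-|z|})$ for each $j\ge1$. Put $\Lambda=a*K$, which is finite because $a(u)\le L(1)e^{\delta u}$. Using $\Lambda^{(j)}=a*K^{(j)}=a'*K^{(j-1)}$ and (A7), we get
$$|\Lambda'|\le Ca,\qquad|\Lambda^{(j)}|\le C\delta a\quad(2\le j\le8).\tag{A9}$$
Call a function of $(t,v)$ *small* if it and all its partial derivatives of order at most 6 are bounded by $C\delta a(v)$ for $|t|\le3/2$ and $v\in\mathbb R$.

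*Step 2 Random lines.* Consider the mixture of arcsine densities
$$\varpi(s)=\frac{24}\pi\int_{\max(2,|s|)}^\infty\frac{dy}{y^4\sqrt{y^2-s^2}}.$$
This is an even probability density, smooth on $(-2,2)$ and comparable to $(1+s^2)^{-2}$ on $\mathbb R$. For $|t|\le y$, the mean of $\log|t-s|$ under the arcsine law on $[-y,y]$ is $\log(y/2)$ (see [16]). Hence $\int\log|t-s|\,\varpi(s)\,ds$ is constant for $|t|<2$.

Put $f_s(t)=(t-s)^2/(1+s^2)$. The even function
$$F(t)=\int(t-s)^2\log f_s(t)\,\varpi(s)\,ds$$
has second derivative $\int\{2\log f_s(t)+6\}\varpi(s)\,ds$, which is constant on $(-2,2)$. Thus $F(t)=F(0)+\kappa t^2$ there, for some number $\kappa$. Set $u_0=1-\kappa$.

With $N$ standard normal, let $\Pi_1$ be the mixture of the laws of the lines
$$e^{(u+u_0)/2}N\,\frac{t-s}{\sqrt{1+s^2}}$$
under the measure $a(u)e^{-u-u_0}(1+s^2)\varpi(s)\,du\,ds$. By (A8),
$$\Psi_{\Pi_1}(t,v)=\int(t-s)^2\Lambda(v-u_0-\log f_s(t))\,\varpi(s)\,ds.$$

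Write $\Lambda(v-y)=\Lambda(v)-y\Lambda'(v)+S(v,y)$. By the integral form of the remainder and (A9), $S$ and its derivatives of order at most 6 are bounded by $C\delta a(v)(1+y^2)e^{\delta|y|}$. Our choice of $u_0$ gives
$$\Psi_{\Pi_1}(t,v)=\Phi_1(v)+t^2\{\Lambda(v)-\Lambda'(v)\}+\mathcal E_1(t,v),\tag{A10}$$
where $\Phi_1$ does not depend on $t$ and
$$\mathcal E_1(t,v)=\int(t-s)^2S(v,u_0+\log f_s(t))\,\varpi(s)\,ds.$$

The function $\mathcal E_1$ is small. To check this, split $\varpi$ into a smooth part compactly supported in $(-2,2)$ and a part vanishing on $[-7/4,7/4]$. In the first integral substitute $s=t-z$. Derivatives in $t$ then fall only on smooth factors, and $z^2(1+\log^2|z|)|z|^{-2\delta}$ is bounded on the range of integration. In the second integral, $\log f_s(t)$ and its derivatives in $t$ are uniformly bounded, and $\int s^2\varpi(s)\,ds<\infty$.

We also need a lower bound for $\Pi_1$. Identify the line $p_0+p_1t$ with $p=(p_0,p_1)\in\mathbb R^2$. Its direction has weight $(1+s^2)^2\varpi(s)\ge c$ with respect to angle. Its signed length $y$ has intensity at least $c\,a(\log y^2)|y|^{-3}$, as one sees by restricting to $|u-\log y^2|\le1$. Hence $\Pi_1$ has a density satisfying
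$$\pi_1(p)\ge c\,a(\log|p|^2)\,|p|^{-4}.\tag{A11}$$

*Step 3 Nearly constant curves.* The polynomial $1-t^2+t^{2r}$ is positive on $\mathbb R$. It therefore equals $P_1^2+P_2^2$ for real polynomials $P_1,P_2$ of degree at most $r$. With $N_1,N_2$ independent standard normal, let $\Pi_2$ be the mixture of the laws of
$$e^{u/2}(N_1P_1+N_2P_2)\big(\sqrt{\theta(u)}\,t\big)$$
under the measure $b(u)e^{-u}du$. The variance function is $e^ug_u(t)$, where
$$g_u(t)=1-\theta(u)t^2+\theta(u)^rt^{2r}.$$
For $|t|\le3/2$ we have $1/2\le g_u(t)\le1$.

By (A8), $\Psi_{\Pi_2}=\int b(u)\mathcal K(v-u,g_u(t))\,du$. Expand $\mathcal K$ to first order at $f=1$, noting that $\partial_f\mathcal K(z,1)=K(z)-K'(z)$. Since $b\theta=a$ and $b\theta^r=\delta^{r-1}a'$, the first-order term is
$$-t^2(\Lambda-\Lambda')(v)+\delta^{r-1}t^{2r}(\Lambda'-\Lambda'')(v).$$
The second summand is small by (A9), because $r\ge2$.

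For $1/2\le f\le1$, the function $\partial_f^2\mathcal K=-e^{-z}\exp(-fe^{-z})$ and each of its derivatives are $O(e^{-|z|})$. The Taylor remainder and its derivatives of order at most 6 are therefore bounded by
$$C\int b(u)\theta(u)^2e^{-|v-u|}du\le C\delta a(v).$$
On adding (A10), the terms $t^2(\Lambda-\Lambda')$ cancel. We are left with
$$\Psi_{\Pi_1+\Pi_2}(t,v)=\Phi(v)+\mathcal E(t,v),\tag{A12}$$
where $\Phi$ does not depend on $t$ and $\mathcal E$ is small.

*Step 4 Exact cancellation.* Choose a smooth function $\chi$ supported in $(-3/2,3/2)$ and equal to 1 on $[-1,1]$. For $\omega=(\omega_0,\omega_1)$ with $\omega_0\ne0$, put
$$\zeta(\omega)=\chi\Big(\frac{\omega_1}{\omega_0}\Big)\,\frac{\omega_0^2}2\,\mathcal E\Big(\frac{\omega_1}{\omega_0},-\log\frac{\omega_0^2}2\Big),$$
and put $\zeta=0$ when $\omega_0=0$. This function is even. Away from the origin, its derivatives of order $j\le6$ are bounded by $C\delta|\omega|^{2-j}a(-\log|\omega|^2)$.

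Use a smooth radial dyadic partition of unity to write $\zeta=\sum_{n\in\mathbb Z}\zeta_n$, with $\zeta_n$ supported where $|\omega|\asymp2^{-n}$. The inverse Fourier transforms $\check\zeta_n$ are real and even. Integration by parts gives
$$|\check\zeta_n(p)|\le C\delta\,2^{-4n}a(\log4^n)(1+2^{-n}|p|)^{-6}.$$
Since $\log a$ is $\delta$-Lipschitz and $\delta\le1/8$, summation yields
$$\sum_n|\check\zeta_n(p)|\le C\delta\,a(\log|p|^2)\,|p|^{-4}.\tag{A13}$$
The right side is integrable against $\min(1,|p|^2)$.

Let $\pi_3=\sum_n\check\zeta_n$. Since $\zeta_n(0)=0$, Fourier inversion and dominated convergence give
$$\int\{1-\cos(\omega\cdot p)\}\pi_3(p)\,dp=-\zeta(\omega).$$
By (A11) and (A13), we can fix $\delta$ so small that $|\pi_3|\le\pi_1/2$. Then
$$\Pi=\Pi_1+\Pi_2+\pi_3(p)\,dp$$
is a nonnegative symmetric measure on polynomials of degree at most $r$. Taking $\omega=(\lambda,\lambda t)$ and using (A12), we get
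$$\Psi_\Pi(t,v)=\Phi(v)\qquad\text{for all }|t|\le1\text{ and }v\in\mathbb R.\tag{A14}$$

*Step 5 The law and its tail.* Constants may now depend on $\delta$ and $L$. Since $\Pi\le\frac32\Pi_1+\Pi_2$ and $a\le b\le L(1)e^{\delta u}$, any norm on the polynomials satisfies
$$\int\min(1,\|p\|^2)\,\Pi(dp)\le C\int b(u)e^{-u}\min(1,e^u)\,du<\infty.$$
Thus $\Pi$ is a Lévy measure. Let $Z$ be the symmetric infinitely divisible random polynomial with this Lévy measure and no Gaussian part. By (A14), the characteristic function of $Z(t)$ is the same for all $|t|\le1$.

Since $\Pi\ge\Pi_1/2$, the coefficient of $t$ in $Z$ has infinite Lévy measure. An infinitely divisible law with infinite Lévy measure has no atoms [17, Theorem 27.4]. Hence $Z$ is almost surely nonconstant.

Finally, for $y\ge1$, Gaussian moment bounds give
$$\int\min\{1,p(0)^4/y^4\}\,\Pi(dp)\le C\int b(u)e^{-u}\min(1,e^{2u}/y^4)\,du\le\frac{Cb(\log y^2)}{y^2}\le\frac{CL(y)}{y^2},$$
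$$\int\min\{y^2,p(0)^2\}\,\Pi(dp)\le C\int b(u)e^{-u}\min(y^2,e^u)\,du\le Cy^{2\delta}.$$
Split the jumps of $Z(0)$ at absolute size $y$. A larger jump occurs with probability at most $CL(y)/y^2$. The part made of smaller jumps is symmetric, with fourth cumulant at most $Cy^2L(y)$ and variance at most $Cy^{2\delta}$. Its fourth moment is therefore at most $Cy^2L(y)$. Markov's inequality gives $P(|Z(0)|\ge y)\le CL(y)/y^2$. □

**Proof of Theorem 1** Suppose the model does not track. By (3.1) and Assumption 3, there is $C_0$ such that $B_n=C_0L(e^{2^n})$ bounds $h_0$ on $[0,2^{n+1}]$. For $n\ge1$, put
$$H_n=H(2^n),\qquad\theta_n=H_n/B_n,\qquad d_n=2^nB_n^{1-r}.$$
Since $L$ is nondecreasing and $I_r(L)=\infty$, we have $\sum_nd_n=\infty$.

Let $D=\max(C_1^{r-1},C_2C_1^{1/2},1/c_1)$, with the constants of Lemma 3. We first show that
$$2^n\theta_n^{r-1}\le4D.\tag{A15}$$
If this fails for some $n$, define
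$$u_0=2^n,\qquad l_i=D(2^i\theta_n)^{1-r},\qquad u_{i+1}=u_i+l_i.$$
Then $\sum_il_i<2^{n-1}$, so $u_i+1\le2^{n+1}$ for every $i$.

Suppose that $H(u_i)\ge2^iH_n$, which is true for $i=0$, and put $\theta=H(u_i)/B_n$. Lemma 3(a), applied on $[u_i,u_i+1]$, gives $2^i\theta_n\le\theta\le C_1$. By the choice of $D$,
$$l_i\ge1,\qquad l_i\theta^{r-3/2}\ge C_2,\qquad c_1l_i\theta^{r-1}\ge1.$$
Lemma 3(b) now gives $H(u_{i+1})\ge2H(u_i)$. By induction, $2^i\theta_n\le C_1$ for all $i$, which is impossible. This proves (A15).

Next consider the indices with $d_n\ge n^{-2}$. The sum of $d_n$ over these indices still diverges. Along them,
$$2^n\theta_n^{r-3/2}=d_nH_n^{r-1}\theta_n^{-1/2}\ge n^{-2}H_1^{r-1}\theta_n^{-1/2}\longrightarrow\infty,$$
because (A15) makes $\theta_n$ exponentially small. For all large such $n$, Lemma 3(b) applies on $[2^n,2^{n+1}]$ and gives
$$H_{n+1}\ge(1+c_1d_nH_n^{r-1})H_n.$$
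By (A15), $d_nH_n^{r-1}\le4D$. Hence, for a constant $c>0$,
$$H_n^{1-r}-H_{n+1}^{1-r}\ge cd_n.$$
The differences on the left are nonnegative for every $n$, and their sum is at most $H_1^{1-r}<\infty$. This contradicts the divergence of the sum of the $d_n$. □

**Proof of Theorem 2** Let $s$ be a root of multiplicity $r$, and choose $\kappa>0$ with $|\kappa z_s|\le1$ on $J$. With $Z$ from Lemma 4, put
$$m(x)=\mu(x)+\sigma(x)Z(\kappa z_s(x)).\tag{A16}$$
Each $\sigma z_s^j$ with $0\le j\le r$ is a polynomial of degree at most $k$, and hence so is $m$. Since $z_s$ is injective on $J$, the function $(m-\mu)/\sigma$ is almost surely nonconstant.

If $\epsilon$ is independent of $Z$, then $\xi(x)$ has the law of $Z(0)+\epsilon$ for every $x\in J$. When $\epsilon$ has finite variance, this law satisfies Assumption 3. This proves (a).

For (b), let $Z_1=V_1Z+V_2$, where $V_1$ is uniform on $[1/2,1]$, $V_2$ is uniform on $[-1,1]$, and $V_1,V_2,Z$ are independent. The law of $Z_1(t)$ is again the same for all $|t|\le1$.

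Away from zero, $V_1Z(0)$ has density at most $2P(|Z(0)|\ge|y|)/|y|$. The density of $Z_1(0)$ is therefore at most $1/2$ everywhere, and at most
$$\frac{2P(|Z(0)|\ge|y|-1)}{|y|-1}\le\frac{CL(|y|)}{|y|^3}\qquad\text{for }|y|\ge2.$$
Thus $G=cG_1+(1-c)G_2$ for some $0<c<1$, where $G_1$ is the law of $Z_1(0)$ and $G_2$ is a probability distribution. In (A16), replace $Z$ by $Z_1$ with probability $c$, and otherwise by a constant polynomial with law $G_2$. With $\epsilon=0$, this model has the required properties. □

**Proof of Theorem 3** (a) If the model does not track, Lemma 3 with $l=1$ gives
$$(1+c_1)^nH(0)\le H(n)\le C_1\sup_{[n,n+1]}h_0.$$
If $\overline G(y)=O(y^{-\alpha})$, the right side is $O(e^{(1-\alpha/2)n})$ by (3.1). This is a contradiction for any $\alpha>2-2\log(1+c_1)$.

For the Cauchy example, take $\epsilon=0$ and use (A16) with $Z(t)=\{(1-t)V_1+(1+t)V_2\}/2$, where $V_1,V_2$ are independent standard Cauchy variables.

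(b) Let $s$ be a non-real root. Then $(x-s)(x-\overline s)$ divides $\sigma$. For a rotation-invariant complex random variable $V\ne0$, take $\epsilon=0$ and
$$m(x)=\mu(x)+\sigma(x)\operatorname{Re}\Big(V\,\frac{x-\overline s}{x-s}\Big).$$
This is a real polynomial of degree at most $k$. As $x$ runs through $J$, the fraction traces a nondegenerate arc of the unit circle. Hence $\xi$ is nonconstant, while each $\xi(x)$ has the law of $\operatorname{Re}V$. Take $V$ complex normal, or uniform on the unit circle.

(c) Let the points be $x_1,\dots,x_{2k}$. The product $\prod_n(x-x_n)$ is positive outside $J$, and $\sigma^2$ is bounded away from zero on $J$. For small $c>0$, the polynomial $\sigma^2+c\prod_n(x-x_n)$ is therefore positive on $\mathbb R$. It equals $P_1^2+P_2^2$ for real polynomials of degree at most $k$.

Take $\epsilon=0$ and $m=\mu+N_1P_1+N_2P_2$, with $N_1,N_2$ independent standard normal. Each $\xi(x_n)$ is standard normal. The variance of $\xi(x)$ is not constant on $J$, so the model does not track. □
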